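\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}

\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\R{\mathbb{R}}
\newcommand\B{\mathbb{B}}
\newcommand\K{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Pointwise isolated calmness in generalized nonlinear programming:
invertible Newton matrices, solvable perturbations, and randomized Newton-type methods}
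\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stationary points, not necessarily minimizers, of $f_0+g\circ F$ with $C^2$ data
$f_0,F$ and convex $g$. Unless the cone of critical primal-dual directions contains a line,
the Newton matrices of the stationarity system are shown to have uniformly bounded inverses
on a fixed fraction of every small ball around the solution. For nonlinear, second-order
cone, and semidefinite programs, this condition is also necessary, and it characterizes when
the generalized Jacobian has an invertible element. Next, we prove that isolated calmness of
the multiplier-free perturbation mapping at one point, with a nonempty bounded multiplier
set, forces solvability for an open set of perturbations of explicit size.
Two convergence results follow. With a randomized approximation step, the semismooth* Newton
method converges locally superlinearly if the primal-dual perturbation mapping is
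semismooth* and isolatedly calm \emph{at} the solution. With a random tilt, and for data
with locally Lipschitz second derivatives, stabilized SQP converges locally quadratically
under the primal-dual error bound alone. The latter covers every noncritical multiplier of a
nonlinear program with inequality constraints. For sufficiently large method parameters, the
expected number of trials per iteration is bounded, though our bounds grow at least
exponentially with the dimension.
\end{abstract}

\noindent\textbf{MSC:} 49J52, 49J53, 90C30, 90C31, 90C55

\section{Introduction}\label{sec:intro}

This paper grew out of the discussion which ends \cite[Section~4]{BM}. Benko and Mehlitz
connect the absence of critical multipliers with isolated calmness of a perturbation mapping
\emph{at} a point. Their sufficient condition for superlinear convergence of the semismooth*
Newton method, however, is isolated calmness \emph{around} that point. They warn that the
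pointwise property may be too weak once inequality constraints are present. There are two
reasons for concern. Newton matrices can be singular arbitrarily close to the solution, and
the subproblems of stabilized SQP can be unsolvable, see \cite[Example~1]{IS}. Indeed,
isolated calmness bounds those perturbed solutions which happen to exist, and its definition
promises neither existence nor invertibility. We show that, in optimization, it yields both
for a fixed fraction of all choices.

We work with the generalized nonlinear program
\begin{equation}\label{eq:P}\tag{P$(v,u)$}
 \min_x\quad f_0(x)+g(F(x)+u)-v^\top x\quad\text{s.t.}\quad x\in\R^n.
\end{equation}
Throughout, $f_0\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ are of class $C^2$, and
$g\colon\R^m\to\R\cup\{\infty\}$ is proper, lower semicontinuous, and convex. As in
\cite{BM}, $M(v,u)$ is the set of stationary points of \eqref{eq:P} in the sense of the
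limiting subdifferential, and
\[
 M_1(v,u):=\{(x,y)\,|\,\nabla_xL(x,y)=v,\ y\in\partial g(F(x)+u)\},
 \qquad L(x,y):=f_0(x)+y^\top F(x).
\]
We fix $\bar z=(\bar x,\bar y)\in M_1(0,0)$ and call the elements of the cone
\begin{equation}\label{eq:K}
 \K:=\left\{(d^x,d^y)\,\middle|\,
 \begin{aligned}
 &\nabla^2_{xx}L(\bar x,\bar y)d^x+F'(\bar x)^\top d^y=0,\\
 &d^y\in D(\partial g)(F(\bar x),\bar y)(F'(\bar x)d^x)
 \end{aligned}\right\}
\end{equation}
\emph{critical directions}. The multiplier $\bar y$ is noncritical if all of them satisfy
$d^x=0$, and $M_1$ is isolatedly calm at $((0,0),\bar z)$ if and only if $\K=\{0\}$.

Our contributions are listed below. None of them requires local optimality of $\bar x$.
\begin{itemize}
\item If $\K$ contains no line, then the Newton matrices have uniformly bounded inverses on
a fixed fraction of every small ball around $\bar z$ (Theorem~\ref{thm:main}).\\
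This holds for every convex $g$. For nonlinear, second-order cone, and semidefinite
programs, the converse is true as well, and the smallest kernel in the generalized Jacobian
is exactly $\K\cap(-\K)$ (Theorem~\ref{thm:exact}). This characterizes the existence of an
invertible element, a task described as unresolved by Feng, Ding, and Li \cite{FDL}.
\item If the multiplier set is bounded and $M$ is isolatedly calm at $((0,0),\bar x)$, then
\eqref{eq:P} has stationary points near $\bar x$ for an open set of parameters
(Theorem~\ref{thm:M}).\\
At each small scale $\rho$, this set contains the product of a ball of tilts $v$ with radius
of order $\rho$ and a ball of shifts $u$ with radius of order $\rho^2$. The exponent $2$
cannot be lowered, and the dependence of the first radius on the conditioning is optimal.
\item Random sampling removes both difficulties mentioned above.\\
A semismooth* Newton method converges locally superlinearly if $M_1$ is semismooth* and
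isolatedly calm at the reference point (Theorem~\ref{thm:newton}). If the data have locally
Lipschitz second derivatives, randomly tilted stabilized SQP converges locally quadratically
under the primal-dual error bound (Theorem~\ref{thm:sqp}). For polyhedral $g$, that bound is
just noncriticality of $\bar y$, so neither a qualification condition nor uniqueness of the
multiplier is needed. Both methods involve parameters which have to be large enough.
\end{itemize}

The standard theory of semismooth* Newton methods \cite{GO21,GO22} rests on regularity of
\emph{all} limiting derivatives. For semidefinite programs, Feng, Ding, and Li \cite{FDL}
use a single invertible element. They obtain it from second-order and qualification
conditions, one of which has to hold in its strong form, see Remark~\ref{rem:FDL}.
Stabilized SQP is due to Wright \cite{Wr}. It converges fast under second-order sufficiency
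\cite{FS} and, for equality constraints, under noncriticality \cite{IS}. Fast convergence
under error bounds is also known for methods with other subproblems, such as the LP-Newton
method for piecewise smooth systems \cite{FFH,FHIS} and the bundle method of \cite{CD}.
Our results keep the Newton equation and the stabilized subproblem, and they change only the
point or the tilt at which these are set up. Sampling derivatives at random nearby points is
familiar from gradient sampling \cite{BLO}.

The proofs rely on the fact that the stationarity system has a potential, and
Theorem~\ref{thm:main} fails for general variational systems. That theorem is derived from a
result of Jerrard and Pakzad \cite{JP} on the degenerate Monge--Amp\`ere equation, which
extends work of Hartman and Nirenberg \cite{HN}. All explicit estimates, and both
convergence theorems, come from an independent elementary argument
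(Proposition~\ref{prop:core}). The closest result to the latter that we know is due to Hu
\cite{Hu}. Using Hamiltonian displacements, Hu proves that the gradient range of a nonzero,
compactly supported $C^1$ function is the closure of its interior. Here, we need the size of
the interior balls and their stability under changes of the function.

Section~\ref{sec:prelim} collects notation and the tools on gradient mappings.
Section~\ref{sec:pert} treats Newton matrices and solvability of \eqref{eq:P}. The two
methods are analyzed in Section~\ref{sec:methods}, and Section~\ref{sec:concl} lists what
remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and set-valued mappings}

Our terminology follows \cite{BM,RW}. Norms are Euclidean, $\B_r(z)$ is the closed ball with
center $z$ and radius $r$, and $\B_r:=\B_r(0)$. The oscillation of a function is the
difference of its supremum and infimum. We write $\lambda_q(J)$ for the $q$-th largest
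singular value of a matrix $J$, $g^*$ for the conjugate of $g$, and $\vol$ for the Lebesgue
measure. For locally Lipschitz $G$, the set $\partial_BG(\bar z)$ consists of all limits of
Jacobians $G'(z_k)$ with $z_k\to\bar z$, and $\partial_CG(\bar z)$ is its convex hull.

Let $(\bar a,\bar b)$ belong to the graph of a set-valued mapping $\Upsilon$. The graph of
the graphical derivative $D\Upsilon(\bar a,\bar b)$ is the tangent cone to $\gph\Upsilon$ at
this point. We call $\Upsilon$ \emph{isolatedly calm} at $(\bar a,\bar b)$ with constant
$\kappa$ if $\norm{b-\bar b}\le\kappa\norm{a-\bar a}$ holds for all $(a,b)\in\gph\Upsilon$
near $(\bar a,\bar b)$. It is \emph{semismooth*} at $\bar\zeta:=(\bar a,\bar b)$ if
$\eta^\top(\zeta-\bar\zeta)=o(\norm{\zeta-\bar\zeta})$ as $\zeta\to\bar\zeta$ in
$\gph\Upsilon$, uniformly over all regular unit normals $\eta$ to $\gph\Upsilon$ at $\zeta$,
see \cite[Section~3]{GO21}.

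\subsection{Lipschitz continuous gradient mappings}

We use two standard facts on Lipschitz mappings $G$ from $\R^N$ to $\R^N$. First, the area
formula \cite{EG} gives
\begin{equation}\label{eq:area}
 \vol G(\B_r(\bar z))\le\int_{\B_r(\bar z)}|\det G'(z)|\,\mathrm dz.
\end{equation}
Second, if mappings with a common Lipschitz constant converge uniformly on a ball, then each
minor of their Jacobians converges weakly* in $L^\infty$ to the corresponding minor of the
limit, see \cite[Theorem~8.20]{Da}. We also need the following special case of
\cite[Theorem~4]{JP}, in which $k=0$ is trivial.

\begin{theorem}[Jerrard and Pakzad]\label{thm:JP}
Let $\Omega\subset\R^N$ be open and bounded, and let $h\colon\Omega\to\R$ have a Lipschitz
gradient. Suppose that $\nabla^2h$ has rank at most $k<N$ almost everywhere. Then each point
of $\Omega$ belongs to a relatively open subset of an affine subspace of dimension at least
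$N-k$ such that $\nabla h$ is constant on this subset.
\end{theorem}

\subsection{An existence principle for stationary points}

The next result produces a tilt whose stationary points survive uniformly small changes of
the function. Pseudo-gradient flows and the mapping degree are classical tools in this
context, see \cite{Ra}. The point of the proof is to concatenate flows belonging to
different tilts while using at most $N+1$ of them along each path.

\begin{proposition}\label{prop:core}
Let $\rho,\ell>0$ and $R\ge\rho/\ell$. Let $\psi$ be a real function on
$\B_{3R}\subset\R^N$ with
\begin{equation}\label{eq:lower}
 \forall z\in\B_{\rho/\ell}\colon\quad\psi(z)\ge\psi(0)-\frac{\rho^2}{2\ell}.
\end{equation}
Then there is $v^*\in\B_\rho$ such that every function $\phi$ of class $C^1$ around
$\B_{3R}$ with the following two properties has a stationary point in $\B_R$.
\begin{enumerate}
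\item The oscillation of $z\mapsto\phi(z)-\psi(z)+(v^*)^\top z$ on $\B_{3R}$ is at most
$\rho^2/(4(N+1)\ell)$.
\item We have $\norm{\nabla\phi(z)}\ge\rho$ whenever $R\le\norm z\le3R$.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $\mu:=\rho^2/(2\ell)$ and $\psi_v(z):=\psi(z)-\psi(0)-v^\top z$. By \eqref{eq:lower},
\begin{equation}\label{eq:start}
 \psi_v(-v/\ell)\ge-\mu\quad\text{if }\norm v\le\rho,
 \qquad
 \psi_v(-v/\ell)\ge\mu\quad\text{if }\norm v=\rho.
\end{equation}
Suppose that no $v^*\in\B_\rho$ has the asserted property.

Fix $\varepsilon>0$ with $6R\varepsilon<\mu/(2(N+1))$. Restricting the hat functions of a
fine triangulation of $\R^N$ to $\B_\rho$, we obtain a continuous partition of unity
$\chi_1,\dots,\chi_p$ on $\B_\rho$ such that at most $N+1$ of its members are positive at
any point. If the triangulation is fine enough, there are $v_j\in\B_\rho$ with
$\norm{v-v_j}\le\varepsilon$ whenever $\chi_j(v)>0$. For each $j$, choose $\phi_j$ which
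satisfies (a) for $v^*:=v_j$ as well as (b) but has no stationary point in $\B_R$. By the
choice of $\varepsilon$,
\begin{equation}\label{eq:osc}
 \chi_j(v)>0\quad\Longrightarrow\quad
 \phi_j-\psi_v\text{ has oscillation less than }\frac{\mu}{N+1}\text{ on }\B_{3R}.
\end{equation}

The gradient of $\phi_j$ vanishes nowhere on $\B_{3R}$. Approximating
$\frac32\nabla\phi_j/\norm{\nabla\phi_j}^2$ uniformly on this ball, we find a smooth,
compactly supported vector field $X_j$ on $\R^N$ with
\[
 \nabla\phi_j(z)^\top X_j(z)\ge1\quad\text{if }\norm z\le3R,
 \qquad
 \norm{X_j(z)}<2/\rho\quad\text{if }R\le\norm z\le3R.
\]
For $t\in[0,2\mu]$ and $v\in\B_\rho$, start at $-v/\ell$ and follow $X_1$ for the time
$t\chi_1(v)$, then $X_2$ for the time $t\chi_2(v)$, and so on. The endpoint $Z_t(v)$ depends
continuously on $(t,v)$. The path starts in $\B_R$ and has total duration $t$. Crossing the
annulus would take longer than $R\rho\ge2\mu$, so the path stays in $\B_{3R}$.

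During stage $j$, the function $\phi_j$ increases by at least $t\chi_j(v)$. Nothing moves if
$\chi_j(v)=0$, and \eqref{eq:osc} applies to the at most $N+1$ remaining stages. Summation
yields
\[
 \psi_v(Z_t(v))>\psi_v(-v/\ell)+t-\mu.
\]
By \eqref{eq:start}, the right-hand side is nonnegative if $\norm v=\rho$ or $t=2\mu$. Since
$\psi_v(0)=0$, we have $Z_t(v)\ne0$ in both cases. The first case shows that $Z_{2\mu}$ has
the same degree at the origin as $Z_0(v)=-v/\ell$, namely $(-1)^N$. Hence $Z_{2\mu}$ has a
zero, contradicting the second case.
\end{proof}

\begin{corollary}\label{cor:ball}
In Proposition~\ref{prop:core}, let $\psi$ be of class $C^1$ around $\B_{3R}$ with
$\norm{\nabla\psi(z)}\ge3\rho$ whenever $R\le\norm z\le3R$. Then
$\nabla\psi(\B_R)\cap\B_{2\rho}$ contains a ball of radius
$\delta:=\rho^2/(24(N+1)\ell R)$.
\end{corollary}
\begin{proof}
We have $\delta\le\rho$. For each $v\in\B_\delta(v^*)\subset\B_{2\rho}$, the function
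$\phi(z):=\psi(z)-v^\top z$ satisfies (a) and (b).
\end{proof}

\section{Perturbed stationarity systems}\label{sec:pert}

\subsection{The model and its potential}

Let $\widehat Y:=\{y\,|\,(\bar x,y)\in M_1(0,0)\}$ be the closed convex multiplier set, and
put $N:=n+m$. By \cite[Proposition~3.2]{BM}, $\gph M_1$ is closed, $(x,y)\in M_1(v,u)$
implies $x\in M(v,u)$, and $\widehat Y$ is bounded under the basic qualification condition.

Let $e(s):=\min_w\{g(w)+\frac12\norm{w-s}^2\}$ be the Moreau envelope of $g$. Its gradient
$P:=\nabla e$ is nonexpansive, and $y=P(s)$ is equivalent to $y\in\partial g(s-y)$. We
consider the augmented Lagrangian
\[
 h(x,p):=f_0(x)+e(F(x)+p)-\tfrac12\norm p^2
\]
and its locally Lipschitz gradient
\[
 G(x,p):=\nabla h(x,p)=\bigl(\nabla_xL(x,y),\,y-p\bigr),\qquad y:=P(F(x)+p).
\]
The characterization of $P$ gives
\begin{equation}\label{eq:GM}
 G(x,p)=(v,-u)\quad\Longleftrightarrow\quad(x,p-u)\in M_1(v,u).
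\end{equation}
Thus, $G(\bar z)=0$, and the graphs of $G$ and $M_1$ differ by a linear change of
coordinates. Since $\K=DM_1((0,0),\bar z)(0,0)$ by \cite[Lemma~3.7]{BM}, we obtain
\begin{equation}\label{eq:KG}
 \K=\Bigl\{d\in\R^N\,\Big|\,\liminf_{t\downarrow0}\norm{G(\bar z+td)}/t=0\Bigr\}.
\end{equation}
Likewise, $M_1$ is isolatedly calm at $((0,0),\bar z)$ if and only if there is $\kappa>0$
with
\begin{equation}\label{eq:sharp}
 \norm{z-\bar z}\le\kappa\norm{G(z)}\quad\text{for all $z$ near $\bar z$.}
\end{equation}

We refer to the Jacobians of $G$ as \emph{Newton matrices}. The mapping $G$ is
differentiable at $(x,p)$ if and only if $P$ is differentiable at $F(x)+p$. With
$H:=\nabla^2_{xx}L(\bar x,\bar y)$ and $A:=F'(\bar x)$, the set $\partial_BG(\bar z)$
therefore consists of the matrices
\begin{equation}\label{eq:J}
 \begin{pmatrix}I_n&A^\top\\0&I_m\end{pmatrix}
 \begin{pmatrix}H&A^\top\\WA&W-I_m\end{pmatrix},
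 \qquad W\in\partial_BP(F(\bar x)+\bar y).
\end{equation}
The second factors form the corresponding set for the usual residual
$(x,y)\mapsto(\nabla_xL(x,y),P(F(x)+y)-y)$. Our statements on kernels at $\bar z$ thus apply
to that residual, too.

\subsection{Critical directions and Newton matrices}

\begin{theorem}\label{thm:main}
Let $\nu$ be the largest dimension of a linear subspace contained in $\K$. Then some
$J\in\partial_BG(\bar z)$ satisfies $\dim\ker J\le\nu$. If $\K$ contains no line, then there
is $c>0$ such that the following assertions hold for all sufficiently small $r>0$.
\begin{enumerate}
\item The points $z\in\B_r(\bar z)$ where $G'(z)$ exists and is invertible with
$\norm{G'(z)^{-1}}\le1/c$ form a set of volume at least $c\vol\B_r$.
\item The set $G(\B_r(\bar z))$ contains a ball of radius $cr$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $q:=N-\nu\ge1$. Let $\ell$ be a Lipschitz constant of $G$ near $\bar z$, and
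set $G_r(d):=G(\bar z+rd)/r$ for $d\in\B_1$. Every sequence $r_k\downarrow0$ has a
subsequence along which $G_{r_k}$ converges uniformly to a Lipschitz mapping $G_*$ with
$G_*(0)=0$. The potentials $d\mapsto\int_0^1G_{r_k}(td)^\top d\,\mathrm dt$ converge as
well, so $G_*$ is a gradient on the open unit ball. By \eqref{eq:KG}, its zeros belong to
$\K$.

For every such limit, $G_*'$ has rank at least $q$ on a set of positive measure. Otherwise,
Theorem~\ref{thm:JP} with $k:=q-1$ would give a subspace of dimension at least $\nu+1$ on
which $G_*$ vanishes near the origin. This subspace would lie in the cone $\K$, contrary to
the definition of $\nu$.

Each minor of order $q$ of $G_r'$ is bounded in absolute value by
$\ell^{q-1}\lambda_q(G_r')$. If $\int_{\B_1}\lambda_q(G_{r_k}')\to0$ for some
$r_k\downarrow0$, weak* continuity of minors would thus produce a limit $G_*$ whose minors
of order $q$ vanish almost everywhere. We have just excluded this. Hence, there is $a>0$
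such that the mean value of $\lambda_q(G')$ over $\B_r(\bar z)$ is at least $2a$ for all
small $r$. As $\lambda_q(G')\le\ell$, we have $\lambda_q(G')\ge a$ on a subset of volume at
least $(a/\ell)\vol\B_r$. Letting $r\downarrow0$ yields $J\in\partial_BG(\bar z)$ of rank at
least $q$. For $\nu=0$, we also obtain (a).

Let $\nu=0$, and suppose that (b) fails for every $c>0$. Then there are $r_k\downarrow0$
such that $G_{r_k}(\B_1)$ contains no ball of radius $1/k$, and we may assume
$G_{r_k}\to G_*$. Choose an interior point $d_0$ of $\B_1$ where $J:=G_*'(d_0)$ exists and is
invertible. For a sufficiently small $s>0$ and all large $k$, we have
\[
 \forall d\in\B_s\colon\quad\norm{G_{r_k}(d_0+d)-G_*(d_0)-Jd}\le\delta:=\lambda_N(J)s/2.
\]
For $b\in\B_\delta(G_*(d_0))$, the mapping $d\mapsto d+J^{-1}(b-G_{r_k}(d_0+d))$ sends
$\B_s$ into itself. Brouwer's theorem gives $b\in G_{r_k}(\B_1)$. Since $\delta$ does not
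depend on $k$, this is a contradiction.
\end{proof}

The analysis in \cite{BM} carries over to variational systems in which $\nabla f_0$ is
replaced by any smooth mapping. Theorem~\ref{thm:main} does not.

\begin{example}
Let $F(x):=(x_1,x_2)$ on $\R^3$ and $g(w):=\max(w_1,0)^2+\max(w_2,0)^2$, and replace
$\nabla f_0(x)$ by $(x_3-x_1,-x_3-x_2,0)$. The unperturbed system reduces to
$|x_1|+x_3=0$ and $|x_2|-x_3=0$, so only the origin solves it. The graph of the solution
mapping is a closed cone, and isolated calmness follows. Nevertheless, solutions exist only
if $v_3=0$, and all Newton matrices have a zero row.
\end{example}

For a converse of Theorem~\ref{thm:main}, we need some structure of $g$.

\begin{assumption}\label{ass:conic}
There are a closed convex cone $C\subset\R^m$ and a local $C^1$ diffeomorphism of $\R^{2m}$
which maps $(F(\bar x),\bar y)$ to the origin and, locally, $\gph\partial g$ onto the graph
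of the normal cone mapping $N_C$.
\end{assumption}

\begin{lemma}
Assumption~\ref{ass:conic} holds if $g$ has a polyhedral epigraph, or if $g$ is the indicator
function of a product of convex polyhedra, second-order cones, and semidefinite cones.
\end{lemma}
\begin{proof}
Set $\bar w:=F(\bar x)$. There are a local $C^2$ diffeomorphism $\Xi$ with $\Xi(\bar w)=0$
and a closed convex set $D$ such that $g(w)=g(\bar w)+\sup_{\eta\in D}\eta^\top\Xi(w)$ near
$\bar w$. In the first case, take $\Xi(w):=w-\bar w$ and $D:=\partial g(\bar w)$. In the
second case, this is $C^2$-cone reducibility \cite[Section~3.4.4]{BS}, with the reduction
mapping completed to a diffeomorphism. Then $D$ is the polar of the reduced cone and, up to
signs, again a product of the listed types. By the chain rule,
$(w,y)\mapsto(\Xi'(w)^{-\top}y,\Xi(w))$ maps $\gph\partial g$ locally onto $\gph N_D$, and
$(\bar w,\bar y)$ is sent to a point $(\bar\eta,0)$.

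In both cases, $D$ is itself $C^2$-cone reducible. Hence, a local $C^2$ diffeomorphism
$\Theta$ with $\Theta(\bar\eta)=0$ maps $D$ locally onto a closed convex cone $C$. It remains
to compose with $(\eta,\xi)\mapsto(\Theta(\eta),\Theta'(\eta)^{-\top}\xi)$.
\end{proof}

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass:conic}, $\K\cap(-\K)$ is a linear subspace. It is contained in the
kernel of every element of $\partial_CG(\bar z)$, and it equals the kernel of some element
of $\partial_BG(\bar z)$. Moreover, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The cone $\K$ contains no line.
\item Assertion (a) of Theorem~\ref{thm:main} holds for some $c>0$ and all small $r$.
\item The set $\partial_BG(\bar z)$ contains an invertible matrix.
\item The set $\partial_CG(\bar z)$ contains an invertible matrix.
\item Assertion (b) of Theorem~\ref{thm:main} holds for some $c>0$ and all small $r$.
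\end{enumerate}
\end{theorem}
\begin{proof}
The set $\Gamma:=\gph N_C=\{(w,\eta)\in C\times C^\circ\,|\,w^\top\eta=0\}$ is a closed cone
and, thus, its own tangent cone at the origin. Furthermore,
$\Gamma\cap(-\Gamma)=(C\cap(-C))\times C^\perp$ is a subspace, and translations by its
elements leave $\Gamma$ invariant. These elements are therefore tangent to $\Gamma$ at every
point. Let $T$ be the tangent cone to $\gph\partial g$ at $(F(\bar x),\bar y)$. Applying the
diffeomorphism, we see that $T\cap(-T)$ is a subspace. Moreover, each of its elements is a
limit of tangent vectors along \emph{any} sequence in $\gph\partial g$ which converges to
$(F(\bar x),\bar y)$. By \eqref{eq:K}, $\K\cap(-\K)$ is a subspace, too.

Let $d\in\K\cap(-\K)$, and let $W=\lim P'(s_k)$ with $s_k\to F(\bar x)+\bar y$. The tangent
cone to $\gph\partial g$ at $(s_k-P(s_k),P(s_k))$ is $\{(a,b)\,|\,P'(s_k)(a+b)=b\}$. Since
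$(Ad^x,d^y)\in T\cap(-T)$, passing to the limit gives $W(Ad^x+d^y)=d^y$. Together with
$Hd^x+A^\top d^y=0$, this shows that all matrices \eqref{eq:J} and their convex combinations
annihilate $d$. The matrix $J$ from Theorem~\ref{thm:main} satisfies
$\dim\ker J\le\nu=\dim(\K\cap(-\K))$, so its kernel is exactly $\K\cap(-\K)$.

Theorem~\ref{thm:main} shows that (i) implies (ii) and (v). The implications
(ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are clear, and (iv)$\Rightarrow$(i) follows from the
first part. Finally, if (i) fails, then $\det G'(z)\to0$ as $z\to\bar z$. By
\eqref{eq:area}, $\vol G(\B_r(\bar z))=o(r^N)$, and (v) fails.
\end{proof}

\begin{remark}\label{rem:FDL}
For semidefinite programs, (iv) is derived in \cite{FDL} from a weak second-order condition
and a weak qualification condition, and (iii) after strengthening one of the two. By
Theorem~\ref{thm:exact}, no strengthening is needed. This disagrees with the introduction of
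\cite{FDL}, which announces a counterexample. We have not examined that example.
As an independent check of (iii), consider a linear semidefinite program with zero cost,
zero right-hand side, and linearly independent equations, at $\bar z=0$. Then $G$ is
positively homogeneous. The perturbations which make the primal and the dual problem
strictly feasible form a nonempty open set on which $M_1$ has nonempty values. By
\eqref{eq:GM} and \eqref{eq:area}, $G'$ is invertible somewhere, and by homogeneity this
matrix belongs to $\partial_BG(0)$.
\end{remark}

\subsection{Solvability under isolated calmness}

\paragraph{The multiplier-based mapping}
If $\K=\{0\}$, the constants in Theorem~\ref{thm:main} can be made explicit without using
Theorem~\ref{thm:JP}.

\begin{corollary}\label{cor:M1}
Let \eqref{eq:sharp} hold, let $\ell$ be a Lipschitz constant of $G$ near $\bar z$, and set
$\vartheta:=(216(N+1)\kappa^2\ell^2)^{-N}$. For all small $r>0$, the set $G(\B_r(\bar z))$
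contains a ball of radius $r/(216(N+1)\kappa^2\ell)$, and
$\norm{G'(z)^{-1}}\le2/(\vartheta\ell)$ holds on a subset of $\B_r(\bar z)$ of volume at
least $\frac\vartheta2\vol\B_r$.
\end{corollary}
\begin{proof}
Note that $\kappa\ell\ge1$. The first claim is Corollary~\ref{cor:ball} for
$\psi:=h(\bar z+\cdot)$, $R:=r$, and $\rho:=r/(3\kappa)$. By \eqref{eq:area}, the mean value
of $|\det G'|/\ell^N$ over $\B_r(\bar z)$ is at least $\vartheta$. Since
$|\det G'|/\ell^N\le\lambda_N(G')/\ell\le1$, the second claim follows.
\end{proof}

\paragraph{The multiplier-free mapping}
Isolated calmness of $M$ allows for many multipliers. Here, we use the stability built into
Proposition~\ref{prop:core}.

\begin{theorem}\label{thm:M}
Let $M$ be isolatedly calm at $((0,0),\bar x)$ with constant $\kappa$, and let $\widehat Y$
lie in the interior of $\B_\beta$. Choose $\ell\ge1/\kappa$ such that
$\nabla^2_{xx}L(\bar x,\bar y)+\ell I_n$ is positive definite. Then, for each sufficiently
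small $\rho>0$, there is $v_\rho\in\B_\rho$ such that
$M(v,u)\cap\B_{3\kappa\rho}(\bar x)\ne\emptyset$ whenever
\begin{equation}\label{eq:box}
 \norm{v-v_\rho}\le\frac{\rho}{144(n+1)\kappa\ell},
 \qquad
 \norm u\le\frac{\rho^2}{24(n+1)\ell\beta}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume $\bar x=0$. For $\sigma\ge0$, define
\[
 \tilde g_\sigma(w):=\max_{\norm y\le\beta}
 \bigl\{y^\top w-g^*(y)-\tfrac\sigma2\norm y^2\bigr\}.
\]
These functions are finite and $\beta$-Lipschitz, and
$0\le\tilde g_0-\tilde g_\sigma\le\sigma\beta^2/2$. For $\sigma>0$, $\tilde g_\sigma$ is of
class $C^1$, and its gradient is the unique maximizer.

Let $y=\nabla\tilde g_\sigma(F(x)+u)$. We claim that
\begin{equation}\label{eq:back}
 (x,y)\in M_1(\nabla_xL(x,y),u-\sigma y)
\end{equation}
if $\sigma$, $x$, $u$, and $\nabla_xL(x,y)$ are small enough. For $\norm y<\beta$, this is
the optimality condition of the maximization. If the claim failed, we would thus find a
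limit $\hat y$ of such maximizers with $\norm{\hat y}=\beta$ and $\nabla_xL(0,\hat y)=0$.
Comparing the maximizers with $\bar y$ and using lower semicontinuity of $g^*$ gives
\[
 \hat y^\top F(0)-g^*(\hat y)\ge\bar y^\top F(0)-g^*(\bar y)=g(F(0)).
\]
Hence $\hat y\in\widehat Y$, contradicting the choice of $\beta$.

Set $\psi:=f_0+\tilde g_0\circ F$. For small $x$, we have
\[
 \psi(x)-\psi(0)\ge L(x,\bar y)-L(0,\bar y)\ge-\tfrac\ell2\norm x^2.
\]
For small $\rho$, Proposition~\ref{prop:core} therefore applies in $\R^n$ with
$R:=3\kappa\rho$ and provides a vector $v_\rho$. Take $(v,u)$ as in \eqref{eq:box}, let
$\sigma>0$ satisfy $\sigma\beta\le\rho^2/(24(n+1)\ell\beta)$, and put
\[
 \phi(x):=f_0(x)+\tilde g_\sigma(F(x)+u)-v^\top x.
\]
The oscillation in Proposition~\ref{prop:core}(a) is at most
\[
 2\beta\norm u+\tfrac12\sigma\beta^2+6R\norm{v-v_\rho}\le\frac{\rho^2}{4(n+1)\ell}.
\]
To check (b), let $x\in\B_{3R}$ satisfy $\norm{\nabla\phi(x)}<\rho$. By \eqref{eq:back},
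$x\in M(v+\nabla\phi(x),u-\sigma y)$. For small $\rho$, this parameter has norm less than
$3\rho$, so isolated calmness gives $\norm x<R$.

Consequently, $\phi$ has a stationary point $x_\sigma\in\B_R$, and \eqref{eq:back} yields
$y_\sigma\in\B_\beta$ with $(x_\sigma,y_\sigma)\in M_1(v,u-\sigma y_\sigma)$. Letting
$\sigma\downarrow0$ and using closedness of $\gph M_1$ completes the proof.
\end{proof}

The following examples show the limits of Theorem~\ref{thm:M}. In each of them,
$\bar x=0$, and $\widehat Y$ is bounded because $g$ is finite.

\begin{example}\label{ex:sharp}\leavevmode
\begin{enumerate}
\item \emph{Most tilts can be unsolvable.} For $f_0(x):=-\frac12\norm x^2$, $F(x):=x$, and
$g(w):=\sum_i\max(w_i,0)^2$, stationarity means $v_i=|x_i+u_i|+u_i$ for all $i$. Thus, $M$
is isolatedly calm, but $M(v,0)$ is nonempty only for $v\ge0$.

\item \emph{The factor $1/(\kappa\ell)$ is optimal.} For $\theta\in(0,1)$ and $x\in\R^2$,
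put $a:=x_1/\theta+x_2$, $b:=x_1/\theta-x_2$, and
$\varphi(x):=\frac\theta2(a|a|+b|b|)$. The gradient
\[
 \nabla\varphi(x)=\bigl(|a|+|b|,\ \theta(|a|-|b|)\bigr)
\]
is $(4/\theta)$-Lipschitz, and $\norm{\nabla\varphi(x)}\ge\norm x$. Take
$f_0(x):=-2\norm x^2/\theta$, $F(x):=8x/\theta$, and the convex function
$g(w):=(\varphi-f_0)(\theta w/8)$. Then $x\in M(v,u)$ implies
$\norm{v-\nabla\varphi(x)}\le\norm u$, so $\kappa:=\sqrt2$ and $\ell:=5/\theta$ are
admissible. For $u=0$, solvability requires $|v_2|\le\theta v_1$. A ball of such tilts with
center in $\B_\rho$ has radius at most $\theta\rho=5\sqrt2\rho/(\kappa\ell)$.

\item \emph{The exponent $2$ is optimal.} For $\alpha\in(0,1)$ and $x\in\R$, let
$f_0(x):=-x^2/4$, $F(x):=(x,0)$, and
\[
 g(w):=\max_{s\ge0}\{sw_1+s^\alpha|w_2|-s^2/2\}.
\]
The unique maximizer $s$ is the partial derivative of $g$ with respect to $w_1$. It
satisfies $s\ge\max(w_1,0)$ and $\alpha|w_2|=s^{1-\alpha}(s-w_1)$. Stationarity means
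$v=s-x/2$ with $w=(x+u_1,u_2)$. Hence $|x|\le2(|v|+|u_1|)$, and $M$ is isolatedly calm.
For $u_1=0$, solvability forces $\alpha|u_2|\le8|v|^{2-\alpha}$. As $\alpha$ is arbitrary,
$\rho^2$ in \eqref{eq:box} cannot be replaced by any lower power of $\rho$.
\end{enumerate}
\end{example}

\section{Noncritical multipliers and fast local convergence}\label{sec:methods}

Strong noncriticality of $\bar y$, introduced in \cite[Definition~4.6]{BM}, entails
\begin{equation}\label{eq:primal}
 Jd=0\quad\Longrightarrow\quad d^x=0
\end{equation}
for \emph{every} $J\in\partial_BG(\bar z)$. Under Assumption~\ref{ass:conic},
Theorem~\ref{thm:exact} shows that ordinary noncriticality already gives \eqref{eq:primal}
for \emph{some} $J\in\partial_BG(\bar z)$, even if the multiplier is not unique. The two
conditions differ in very simple problems.

\begin{example}\label{ex:gap}
Minimize $\frac12(x_1+x_2)^2$ subject to $-x\le0$, and let $\bar z:=0$. Critical directions
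satisfy $d^y_1=d^y_2=d^x_1+d^x_2$ and $0\le d^x\perp d^y\ge0$, so $\K=\{0\}$. On the other
hand, $M((t,t),0)$ is a nontrivial segment for each $t>0$. Neither $M$ nor $M_1$ is
isolatedly calm around the reference point, and \eqref{eq:J} is singular for $W=0$.
\end{example}

\paragraph{The semismooth* Newton method}
We consider the method from \cite{GO21}, see also \cite[Algorithm~2.7]{BM}, for the
stationarity system in the coordinates \eqref{eq:GM}. Only its approximation step is
randomized. The function $g$ enters through its proximal mapping and the derivative of the
latter.

\begin{algorithm}\label{alg:newton}
Choose $\tau,\gamma>0$ and $z_0\in\R^N$. For $k=0,1,\dots$, stop if $G(z_k)=0$, and otherwise
proceed as follows.
\begin{enumerate}[label=\arabic*.]
\item Draw points $\hat z$ independently and uniformly from
$\B_{\tau\norm{G(z_k)}}(z_k)$ until $G'(\hat z)$ exists and is invertible with
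$\norm{G'(\hat z)^{-1}}\le\gamma$.
\item Set $z_{k+1}:=\hat z-G'(\hat z)^{-1}G(\hat z)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:newton}
Let $M_1$ be semismooth* and isolatedly calm at $((0,0),\bar z)$. With $\kappa$, $\ell$, and
$\vartheta$ from Corollary~\ref{cor:M1}, let $\tau\ge2\kappa$ and
$\gamma\ge2/(\vartheta\ell)$. If $z_0$ is sufficiently close to $\bar z$, then each trial in
Algorithm~\ref{alg:newton} succeeds with probability at least $2^{-N-1}\vartheta$. With
probability one, the method stops at $\bar z$ or converges Q-superlinearly to $\bar z$.
\end{theorem}
\begin{proof}
By \eqref{eq:GM}, $G$ is semismooth* at $(\bar z,0)$. At a point $z$ of differentiability,
$(-G'(z)^\top a,a)$ is a regular normal to $\gph G$ for each $a\in\R^N$. As $G$ is locally
Lipschitz, we obtain $G(z)-G'(z)(z-\bar z)=o(\norm{z-\bar z})$.

Let $z_k\ne\bar z$ be close to $\bar z$, and put $r:=\tau\norm{G(z_k)}$. By \eqref{eq:sharp},
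$\B_{r/2}(\bar z)\subset\B_r(z_k)$, so Corollary~\ref{cor:M1} gives the probability bound.
Every accepted point satisfies $\norm{\hat z-\bar z}\le(1+\tau\ell)\norm{z_k-\bar z}$. Hence
\[
 \norm{z_{k+1}-\bar z}\le\gamma\norm{G'(\hat z)(\hat z-\bar z)-G(\hat z)}
 =o(\norm{z_k-\bar z})
\]
uniformly in $\hat z$. The assertion follows by induction.
\end{proof}

Theorem~\ref{thm:newton} covers Example~\ref{ex:gap}, but its assumptions imply uniqueness
of the multiplier. The second method does not have this restriction, and it does not need
semismoothness*.

\paragraph{Stabilized SQP}
Put $\Delta(x,y):=\norm{x-\bar x}+\dist(y,\widehat Y)$. We assume that, for some $\kappa>0$,
\begin{equation}\label{eq:EB}
 z\in M_1(v,u)\quad\Longrightarrow\quad\Delta(z)\le\kappa(\norm v+\norm u)
\end{equation}
holds for all $z$ near $\bar z$ and all $(v,u)$ near the origin. For nonlinear programs and,
more generally, for $g$ with a polyhedral epigraph, this error bound is equivalent to
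noncriticality of $\bar y$, see \cite[Proposition~1]{IS} and \cite[Theorem~4.1]{MS}.

Given $z_k=(x_k,y_k)$, write $H_k:=\nabla^2_{xx}L(x_k,y_k)$, $A_k:=F'(x_k)$, and
\[
 F_k(x):=F(x_k)+A_k(x-x_k),\qquad
 \Phi_k(x,y):=\nabla f_0(x_k)+H_k(x-x_k)+A_k^\top y.
\]
With $\sigma_k:=\norm{G(z_k)}$, the stabilized subproblem with tilt $v$ reads
\begin{equation}\label{eq:sub}
 \Phi_k(x,y)=v,\qquad y\in\partial g\bigl(F_k(x)-\sigma_k(y-y_k)\bigr).
\end{equation}
The classical method uses $v=0$, and then \eqref{eq:sub} may have no solution.

\begin{algorithm}\label{alg:sqp}
Choose $\tau>0$ and $z_0\in\R^N$. For $k=0,1,\dots$, stop if $\sigma_k=0$, and otherwise
proceed as follows.
\begin{enumerate}[label=\arabic*.]
\item Draw tilts $v$ independently and uniformly from $\B_{\tau\sigma_k^2}\subset\R^n$ until
\eqref{eq:sub} has a solution in $\B_{\tau\sigma_k}(z_k)$.
\item Let $z_{k+1}$ be any such solution.
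\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:sqp}
Let $f_0$ and $F$ have locally Lipschitz second derivatives, and let \eqref{eq:EB} hold. Let
$\ell\ge1/\kappa$ be an upper bound for $\norm{\nabla^2_{xx}L}$ near $\bar z$. For each
sufficiently large $\tau$, there is a neighborhood of $\bar z$ such that the following holds
for all starting points in it. Each trial in Algorithm~\ref{alg:sqp} succeeds with
probability at least $(384(n+1)\kappa\ell)^{-n}$. With probability one, the method stops at,
or converges Q-quadratically to, a point of $\{\bar x\}\times\widehat Y$.
\end{theorem}
\begin{proof}
Consider an iterate $z_k$ near $\bar z$ with $\sigma:=\sigma_k>0$. Constants in $O(\cdot)$
depend neither on $z_k$ nor on $\tau$. Since $G$ is locally Lipschitz and vanishes on
$\{\bar x\}\times\widehat Y$, we have $\sigma=O(\Delta(z_k))$. Conversely, \eqref{eq:GM} and
\eqref{eq:EB} give $\Delta(z_k)=O(\sigma)$. For $z=(x,y)$ near $\bar z$, Taylor expansion
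yields
\begin{equation}\label{eq:taylor}
 \norm{\Phi_k(z)-\nabla_xL(z)}+\norm{F_k(x)-F(x)}=O(\norm{z-z_k}^2).
\end{equation}
A solution $z$ of \eqref{eq:sub} belongs to
$M_1(\nabla_xL(z),F_k(x)-F(x)-\sigma(y-y_k))$. If it is close to $\bar z$, then
\eqref{eq:EB} shows
\begin{equation}\label{eq:step}
 \Delta(z)\le\kappa\norm v+O\bigl(\norm{z-z_k}^2+\sigma\norm{z-z_k}\bigr).
\end{equation}

\emph{Step 1: Elimination of the multiplier.} Define
\begin{align*}
 \psi(x):={}&\nabla f_0(x_k)^\top x+\tfrac12(x-x_k)^\top H_k(x-x_k)\\
 &+\max_y\bigl\{y^\top F_k(x)-g^*(y)-\tfrac\sigma2\norm{y-y_k}^2\bigr\}.
\end{align*}
The unique maximizer $y(x)$ is characterized by the inclusion in \eqref{eq:sub}. The function
$\psi$ is of class $C^1$ with $\nabla\psi(x)=\Phi_k(x,y(x))$, and
$\psi+\frac\ell2\norm\cdot^2$ is convex. Thus, \eqref{eq:sub} is equivalent to
$\nabla\psi(x)=v$ and $y=y(x)$.

Let $\hat y\in\widehat Y$ satisfy $\norm{\hat y-y_k}=O(\sigma)$, as the projection of $y_k$
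onto $\widehat Y$ does. For any $x$ and $y:=y(x)$, monotonicity of $\partial g$ and
\eqref{eq:taylor} give
\begin{align*}
 0&\le(y-\hat y)^\top\bigl(F_k(x)-\sigma(y-y_k)-F(\bar x)\bigr)\\
 &\le(x-\bar x)^\top A_k^\top(y-\hat y)-\sigma\norm{y-\hat y}^2+O(\sigma^2)\norm{y-\hat y}.
\end{align*}
Furthermore, $A_k^\top(y-\hat y)=\nabla\psi(x)-H_k(x-\bar x)-\Phi_k(\bar x,\hat y)$, and
$\Phi_k(\bar x,\hat y)=O(\sigma^2)$ by \eqref{eq:taylor}. Hence
\begin{equation}\label{eq:mono}
 \sigma\norm{y-\hat y}^2\le(x-\bar x)^\top\nabla\psi(x)+\ell\norm{x-\bar x}^2
 +O(\sigma^2)\bigl(\norm{x-\bar x}+\norm{y-\hat y}\bigr).
\end{equation}
If $\norm{x-\bar x}+\norm{\nabla\psi(x)}=O(\sigma^{3/2})$, then \eqref{eq:mono} implies
$\norm{y-\hat y}=O(\sigma)$. In this case, \eqref{eq:step} applies, and we obtain
\begin{equation}\label{eq:apriori}
 \norm{(x,y(x))-z_k}=O(\sigma),\qquad
 \Delta(x,y(x))\le\kappa\norm{\nabla\psi(x)}+O(\sigma^2).
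\end{equation}

\emph{Step 2: An almost stationary point of $\psi$.} Let $x^\circ$ minimize the strongly
convex function $\psi+\ell\norm{\cdot-\bar x}^2$, so that
$\nabla\psi(x^\circ)=-2\ell(x^\circ-\bar x)$. With $a:=\norm{x^\circ-\bar x}$ and
$b:=\norm{y(x^\circ)-\hat y}$, estimate \eqref{eq:mono} becomes
\begin{equation}\label{eq:ab}
 \sigma b^2+\ell a^2\le O(\sigma^2)(a+b).
\end{equation}
Young's inequality gives $a=O(\sigma^{3/2})$, so \eqref{eq:apriori} holds at $x^\circ$. We
may therefore choose $\hat y$ anew as the projection of $y(x^\circ)$ onto $\widehat Y$, and
then $b=O(a+\sigma^2)$. Now \eqref{eq:ab} yields $a^2\le O(\sigma^2)(a+\sigma^2)$. We
conclude that
\begin{equation}\label{eq:base}
 \norm{x^\circ-\bar x}+\norm{\nabla\psi(x^\circ)}=O(\sigma^2).
\end{equation}

\emph{Step 3: Solvability.} Put $\rho:=\tau\sigma^2/2$ and $R:=4\kappa\rho$. We first choose
$\tau$ large and then $z_k$ close to $\bar z$. By \eqref{eq:base},
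$\norm{\nabla\psi(x^\circ)}\le\rho/4$. For $\norm d\le\rho/(2\ell)$, this gives
\[
 \psi(x^\circ+d)-\psi(x^\circ)\ge-\tfrac\rho4\norm d-\tfrac\ell2\norm d^2
 \ge-\frac{\rho^2}{4\ell},
\]
which is \eqref{eq:lower} with $2\ell$ in place of $\ell$. Next, let
$x\in\B_{3R}(x^\circ)$ satisfy $\norm{\nabla\psi(x)}<3\rho$. For small $\sigma$, we have
$\norm{x-\bar x}+\norm{\nabla\psi(x)}\le\sigma^{3/2}$, so \eqref{eq:apriori} holds with
constants independent of $\tau$. For large $\tau$, \eqref{eq:apriori} and \eqref{eq:base}
yield
\[
 \norm{x-x^\circ}\le3\kappa\rho+O(\sigma^2)<R,\qquad
 \norm{(x,y(x))-z_k}\le\tau\sigma.
\]
By the first estimate, Corollary~\ref{cor:ball} applies to $\psi(x^\circ+\cdot)$. It provides
a ball of radius $\rho/(192(n+1)\kappa\ell)$ in $\nabla\psi(\B_R(x^\circ))\cap\B_{2\rho}$. By
the second estimate, every tilt from this ball is accepted. This proves the probability
bound.

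\emph{Step 4: Convergence.} The remaining argument is standard, see \cite{Fi}. By
\eqref{eq:step}, there is a constant $C_\tau$ such that every accepted step satisfies
\[
 \Delta(z_{k+1})\le C_\tau\Delta(z_k)^2,\qquad\norm{z_{k+1}-z_k}\le C_\tau\Delta(z_k).
\]
For $z_0$ close to $\bar z$, induction shows that $\Delta(z_{k+1})\le\Delta(z_k)/2$ and
$\norm{z_k-z_0}\le2C_\tau\Delta(z_0)$, so the above estimates apply in all iterations. If the
method stops, then $\Delta(z_k)=0$. Otherwise, the iterates converge to some
$z^*\in\{\bar x\}\times\widehat Y$, and
\[
 \norm{z_{k+1}-z^*}\le2C_\tau\Delta(z_{k+1})\le2C_\tau^2\Delta(z_k)^2
 \le4C_\tau^2\norm{z_k-z^*}^2.\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:concl}

For generalized nonlinear programs, isolated calmness of $M_1$ at a point already provides
well-conditioned Newton matrices on a fixed fraction of each small ball. For the standard
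conic models, a line of critical directions is the only obstruction to an invertible element
in the generalized Jacobian. Pointwise estimates also force solvability of perturbed
problems. This is why a random tilt makes stabilized SQP converge quadratically near any
noncritical multiplier of a sufficiently smooth nonlinear program.

Our convergence results are local, and we make no claim of practical efficiency. The
guaranteed success probabilities do not deteriorate as the iterates converge, but they decay
quickly with the dimension. Example~\ref{ex:sharp}(a) shows that the fraction of solvable
tilts can indeed be as small as $2^{-n}$, so a practical method should use the structure of
$g$ when sampling. We have also not obtained an analogue of Theorem~\ref{thm:newton} which
needs only isolated calmness of the multiplier-free mapping $M$.

\end{document}
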